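\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\G}{\widehat{\mathcal{G}}}
\newcommand{\INN}{\mathrm{INN}_{\Phi(\widehat{\mathcal{G}})}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}

\title{Morse Lyapunov functions and invertible neural networks\\ beyond hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invertible neural networks are known to generate Morse Lyapunov functions, on compact sets, for globally asymptotically stable equilibria that are hyperbolic. Hyperbolicity means that convergence survives small disturbances of order $\|x\|$. We treat sufficiently smooth systems on $\R^n$, $n\geq 2$, for which it survives disturbances of order $\|x\|^N$, for any finite $N$. For these systems, a smooth Morse Lyapunov function exists if and only if a Taylor polynomial of the vector field passes a semialgebraic test, whose order is a computable function of $n$ and $N$. When it does, neural ODEs generate certificates on every compact set, with strict decrease up to the equilibrium, and two flows of shallow $\tanh$ networks suffice. For real-analytic systems this is sharp: a $\tanh$ neural ODE certificate exists if and only if there is a Morse Lyapunov function and some finite $N$ as above.
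\end{abstract}

\section{Introduction}
Classical converse theorems supply a smooth Lyapunov function for every globally asymptotically stable (GAS) equilibrium, \textit{e.g.}, see \citet[Thm.~2.4]{BR}. To search for one by training, one needs a parametric family that provably contains a certificate. The family $\|\varphi_\theta\|^2$, with $\varphi_\theta$ an invertible neural network (INN) fixing the origin, is attractive because only the decrease condition remains to be checked.

\citet{Jb} proved that this family is rich enough, on compact sets, when the equilibrium is hyperbolic. If a non-hyperbolic equilibrium has a Morse Lyapunov function, he obtains decrease outside a small ball, and thus practical stability. Two questions remain. When does a Morse Lyapunov function exist, a problem posed in \citet{Ja}? And when can the ball be removed? We answer both for sufficiently smooth systems whose stability is robust to some finite order. For analytic systems and $\tanh$ networks we show that this robustness is also necessary for removing the ball.

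Closest to our work, \citet{Liu} obtains strict neural Lyapunov functions when the vector field has an asymptotically stable homogeneous leading part. His architecture multiplies a homogeneous Lyapunov function by a positive network, and is not restricted to Morse functions. However, his assumption excludes every non-hyperbolic equilibrium with a non-zero linearization. \citet{BB} also prescribe the local part of a network, in the hyperbolic case. Regarding polynomial Lyapunov functions, see \citet{Peet} for exponentially stable systems and \citet{Gasanov} for, among other things, Morse polynomials at certain degenerate double Hopf points.

\subsection{Setting}
We use the notation of \citet{Jb}. The set $\mathcal{S}^k_0(\R^n)$ consists of the $C^k$ vector fields $f$ for which $0$ is GAS under $\dot x=f(x)$. The flow is $\phi^t_f$, and $L_fV:=\D V f$. Norms are Euclidean and $B_\rho$ is the open ball of radius $\rho$ around $0$. We write $a\lesssim b$ when $a(x)\leq Cb(x)$ for some $C>0$ and all $x$ near $0$.

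A \textbf{\textit{Lyapunov function}} is a coercive $V\in C^\infty(\R^n;\R_{\geq0})$ with $V^{-1}(0)=\{0\}$ and $L_fV<0$ on $\R^n\setminus\{0\}$. It is \textbf{\textit{Morse}} if $\nabla^2V(0)\succ0$, equivalently, if $\|x\|^2\lesssim V$. Let $\Diff^k$ be the group of $C^k$ diffeomorphisms of $\R^n$. We say that $\varphi_\theta\in\Diff^1$ \textbf{\textit{certifies}} $f$ on a compact neighbourhood $K$ of $0$ when
\[
V_\theta(x):=\|\varphi_\theta(x)-\varphi_\theta(0)\|^2\quad\text{satisfies}\quad L_fV_\theta<0\ \text{ on }K\setminus\{0\}.
\]
Our substitute for hyperbolicity is a version of the classical notion of stability irrespective of higher-order terms \citep{Malkin}.

\begin{definition}[Robustness of finite order]
\label{def:robust}
Let $N\geq1$ be an integer. A $C^1$ vector field $f$ with $f(0)=0$ is \textbf{\textit{robust of order $N$}} if there are $\gamma,\rho>0$ such that every locally absolutely continuous curve $x:[0,\infty)\to B_\rho$ with
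\begin{equation}
\label{equ:perturbed}
\|\dot x(t)-f(x(t))\|\leq\gamma\|x(t)\|^N\quad\text{for almost every }t
\end{equation}
converges to $0$.
\end{definition}

\begin{lemma}
\label{lem:robust}
Let $f$ be $C^1$ with $f(0)=0$.
\begin{enumerate}[(i)]
\item If a $C^1$ function $V$ satisfies $\|\nabla V\|\lesssim\|x\|$ and $\|x\|^{N+1}\lesssim -L_fV$, then $f$ is robust of order $N$.
\item If $f\in\mathcal{S}^1_0(\R^n)$, then $f$ is robust of order $1$ if and only if $0$ is hyperbolic.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{(i)} For small $\gamma$ and $\rho$, \eqref{equ:perturbed} gives $\frac{\mathrm d}{\mathrm dt}V(x)\leq-c\|x\|^{N+1}$ with $c>0$. Hence $t\mapsto\|x(t)\|^{N+1}$ is integrable. It is also Lipschitz, so it tends to $0$.

\textit{(ii)} If $0$ is hyperbolic, then $\D f(0)$ is Hurwitz and \textit{(i)} applies to a quadratic form. Otherwise, $\dot x=\D f(0)x$ has a non-zero constant or periodic solution. For any $\gamma$, its small multiples satisfy \eqref{equ:perturbed} with $N=1$.
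\end{proof}

\noindent\textbf{Contribution:} We prove (i) that for a sufficiently smooth system, robust of order $N$, a smooth weak Lyapunov function bounded below by a multiple of $\|x\|^p$ yields a strict local polynomial one, with degree and order of decrease bounded in terms of $(n,N,p)$ only (Theorem~\ref{thm:poly}); (ii) that the main theorem of \citet{Jb} is the case $N=1$ of a theorem for all $N$, which also characterizes the existence of Morse Lyapunov functions for such systems (Theorem~\ref{thm:main}); and (iii) an exact description of the analytic GAS systems that $\tanh$ neural ODEs can certify (Corollary~\ref{cor:analytic}).

\subsection{A Morse Lyapunov function alone is not enough}
Neural ODEs with $\tanh$ activations generate real-analytic maps. The next example therefore shows that some hypothesis must take the place of hyperbolicity. In the plane, $(r,\vartheta)$ are polar coordinates and $J(x_1,x_2):=(-x_2,x_1)$.

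\begin{proposition}[An obstruction to analytic certificates]
\label{prop:flat}
There is an $f\in\mathcal{S}^\infty_0(\R^2)$ that has a Morse Lyapunov function, yet is not certified on any neighbourhood of $0$ by any analytic diffeomorphism.
\end{proposition}
\begin{proof}
Set $V:=r^2+x_1e^{-1/r^2}$ and $f:=J\nabla V-e^{-2/r^2}\nabla V$. Since $(s+2s^3)e^{-s^2}<3/2$ for $s>0$, we have $\langle x,\nabla V\rangle\geq r^2/2$. Together with $L_fV=-e^{-2/r^2}\|\nabla V\|^2$, this shows that $V$ is a Morse Lyapunov function.

Suppose that $U$ is analytic, has a non-degenerate minimum at $0$ and satisfies $L_fU\leq0$ near $0$. The functions $L_fU$ and $2\partial_\vartheta U$ have the same Taylor series. A lowest non-zero homogeneous term of this series would be non-positive with mean zero on circles, which is impossible. So $U$ is radial, and hence $\langle x,f(x)\rangle\leq0$ near $0$. But at $x=(0,r)$ we have $\langle x,f(x)\rangle=re^{-1/r^2}-2r^2e^{-2/r^2}>0$ for small $r>0$.
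\end{proof}

\section{Morse Lyapunov functions with decrease of finite order}
Approximation needs a margin, and the margin $-L_fV$ of a smooth Lyapunov function may vanish to infinite order along a sequence tending to $0$. The following converse theorem repairs this. Its input need not even be non-increasing.

\begin{theorem}[Polynomial Lyapunov functions of bounded degree]
\label{thm:poly}
For integers $n,N\geq1$ and $p\geq2$ there is an integer $d=d(n,N,p)\geq 2$, computable from $(n,N,p)$, with the following property. Let $f$ be a $C^{d-1}$ vector field on $\R^n$ that is robust of order $N$. Suppose that a $C^d$ function $U$ satisfies
\begin{equation}
\label{equ:weak}
U(0)=0,\qquad \|x\|^p\lesssim U,\qquad \limsup_{x\to0}\frac{L_fU(x)}{\|x\|^d}\leq0 .
\end{equation}
Then some polynomial $P$ of degree at most $d$ satisfies $P(0)=0$, $\|x\|^p\lesssim P$ and $\|x\|^d\lesssim-L_fP$.
\end{theorem}

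We show that a bounded number of iterated Lie derivatives of $U$ cannot all be very small. If they were, there would be an almost invariant set on which $U$ is almost conserved. A tiny disturbance can make this set attracting and then close up an orbit, against robustness.

Fix $(n,N,p)$. By a \emph{pair} $(f,U)$ we mean a polynomial vector field with $f(0)=0$ together with a polynomial, both of arbitrary degree. The pair is \textbf{\textit{$\ell$-observable}} if
\[
\|x\|^\ell\lesssim\sum_{j=1}^{\ell}|L_f^jU| .
\]
For integers $m,s\geq1$ put $M:=m+3+n(N+1)$ and $q=q(m):=2(p+1)M$. An \textbf{\textit{$(m,s)$-trap}} for the pair consists of polynomial maps $g:\R^n\to\R^s$, $X:\R^n\to\R^n$ and $w:\R^n\to\R$ such that
\begin{gather}
\liminf_{x\to0}\|g(x)\|/\|x\|^q=0,\label{equ:T1}\\
\|L_fg\|+|L_fU|+\|X\|\lesssim\|g\|+\|x\|^q,\label{equ:T2}\\
\|L_Xg-wg\|\lesssim\|g\|^2+\|x\|^q,\qquad \|x\|^m\lesssim w.\label{equ:T3}
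\end{gather}
Here $g\approx0$ is the almost invariant set, and $-X$ points towards it.

\begin{lemma}[Traps rule out robustness]
\label{lem:trap}
If a pair $(f,U)$ with $U(0)=0$ and $\|x\|^p\lesssim U$ has a trap, then $f$ is not robust of order $N$.
\end{lemma}
\begin{proof}
Let $\gamma,\rho>0$ be arbitrary, and shrink $\rho\leq1$ so that all estimates hold on $B_\rho$. By \eqref{equ:T1} there are points $x_0\neq0$, arbitrarily close to $0$, with $\|g(x_0)\|\leq\|x_0\|^q$. Put $v:=U(x_0)>0$. Below, $v$ is sufficiently small and constants do not depend on $x_0$. Define
\[
\Omega:=\{x\in B_\rho:|U(x)-v|\leq v/2,\ \|g(x)\|\leq v^M\},\qquad F:=f-v^{-m-1}X,\qquad T:=v^{-n(N+1)}.
\]
Since $\|x\|^p\lesssim U\lesssim\|x\|^2$, every $x\in B_\rho$ with $|U(x)-v|\leq v/2$ satisfies
\[
v\leq\|x\|\leq v^{1/(p+1)},\quad\text{and hence}\quad\|x\|^q\leq v^{2M}.
\]
So $\Omega$ is compact and $x_0$ lies in its interior. As $v^{M-m-1}=v^2/T$, \eqref{equ:T2} yields
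\begin{equation}
\label{equ:small}
\|F-f\|+|L_FU|\leq Cv^2/T\quad\text{on }\Omega .
\end{equation}
At points of $\Omega$ where $\|g\|=v^M$, \eqref{equ:T2} and \eqref{equ:T3} give
\[
\langle g,L_Fg\rangle\leq Cv^{2M}-v^{-m-1}\big(C^{-1}v^{m+2M}-Cv^{3M}\big)=v^{2M}\big(C-(Cv)^{-1}+Cv^2/T\big)<0 .
\]
Thus $x(t):=\phi^t_F(x_0)$ can leave $\Omega$ only by reaching $|U-v|=v/2$. By \eqref{equ:small}, this does not happen for $t\leq T$.

The points $x(0),x(1),\dots,x(\lfloor T\rfloor)$ lie in the unit ball and there are more than $T$ of them. By comparing volumes, an $\eta$-separated subset of that ball has at most $(4/\eta)^n$ elements when $\eta\leq2$. Hence there are integers $0\leq t_1<t_2\leq T$ with $\|x(t_1)-x(t_2)\|\leq4v^{N+1}$. The curve
\[
y(t):=x(t)+\frac{t-t_1}{t_2-t_1}\big(x(t_1)-x(t_2)\big),\qquad t\in[t_1,t_2],
\]
is closed, lies in $B_\rho$ and satisfies $\|y\|\geq v/2$. Using \eqref{equ:small}, $t_2-t_1\geq1$ and a Lipschitz bound for $f$,
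\[
\|\dot y-f(y)\|\leq Cv^2/T+Cv^{N+1}\leq\gamma(v/2)^N\leq\gamma\|y\|^N .
\]
The periodic extension of $y$ satisfies \eqref{equ:perturbed} and does not converge to $0$.
\end{proof}

The next lemma is algebraic. Its proof draws on three known ideas: chains of Lie derivatives in stability analysis \citep{LZZ}, the invariance of components and singular loci under derivations \citep{Seidenberg}, and ultraproducts as a source of uniform bounds \citep{BDLD}. We also need the Jacobian criterion for the Noetherian ring $R=\mathbb K[[x_1,\dots,x_n]]$, with $\mathbb K$ a field of characteristic zero (\citealp{Nagata}; \citealp[\S30]{Matsumura}): \emph{for a prime ideal $\fp$ of height $c\geq1$, there are $h_1,\dots,h_c\in\fp$ that generate $\fp R_\fp$ and whose Jacobian matrix has a $c\times c$ minor outside $\fp$.}

\begin{lemma}[A uniform alternative]
\label{lem:alt}
There is an $\ell\geq1$, computable from $(n,N,p)$, such that every pair is $\ell$-observable or has an $(m,s)$-trap with $m,s\leq\ell$.
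\end{lemma}
\begin{proof}
Suppose that for every $i\geq1$ some pair $(f^{(i)},U^{(i)})$ violates the statement for $\ell=i$.

\textit{Step 1: passing to formal series.} Fix a non-principal ultrafilter on the positive integers, and let ``almost all $i$'' refer to it. Let $\mathbb K$ be the field of real sequences modulo equality for almost all $i$, and let $R:=\mathbb K[[x_1,\dots,x_n]]$. A sequence of real polynomials $a^{(i)}$ defines, coefficient by coefficient, a series $a\in R$. We call the sequence a \emph{lift} of $a$. This assignment respects sums, products and partial derivatives. Every series has a lift: choose representatives of its coefficients and keep the monomials of degree at most $i$. Moreover, if $(a^{(i)})$ lifts $0$ and $j$ is fixed, then $|a^{(i)}|\lesssim\|x\|^j$ for almost all $i$. Thus
\begin{equation}
\label{equ:transfer}
\text{for each fixed $j$, an identity in $R$ holds between lifts up to $O(\|x\|^j)$, for almost all $i$.}
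\end{equation}
Constants and neighbourhoods may depend on $i$. Let $f$ and $U$ be the series defined by our pairs.

Call an ideal with generators $g=(g_1,\dots,g_s)$ \emph{elliptic} if there is a $j$ such that $\|x\|^j\lesssim\|g^{(i)}\|$ for almost all $i$. If the entries of $g$ lie in the ideal generated by a tuple $h$, then \eqref{equ:transfer} gives $\|g^{(i)}\|\lesssim\|h^{(i)}\|+\|x\|^{j+1}$ for almost all $i$. So ellipticity is independent of generators and lifts, and passes to larger ideals. Products of elliptic ideals are elliptic, since $\sum_{a,b}(g_ah_b)^2=\|g\|^2\|h\|^2$. The ideal $R$ is elliptic.

\textit{Step 2: an invariant prime.} Call an ideal \emph{invariant} if $L_f$ maps it into itself. The ideal generated by all $L^j_fU$, $j\geq1$, is invariant, and finitely many of these series generate it. It is not elliptic, since otherwise the $i$-th pair would be $i$-observable for almost all $i$. As $R$ is Noetherian, we can pick an ideal $\fp$ that is maximal among the invariant, non-elliptic ideals containing $L_fU$.

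This ideal is prime. Indeed, $\fp\neq R$ contains a product of its minimal primes, so one of these, say $\fq$, is not elliptic. The kernel of the ring homomorphism
\[
R\to(R/\fq)[[t]],\qquad a\mapsto\sum_{j\geq0}\frac{t^j}{j!}\,L_f^ja \bmod \fq,
\]
is an invariant prime between $\fp$ and $\fq$, so it equals $\fq$. Thus $\fq$ is invariant, and $\fp=\fq$ by maximality.

\textit{Step 3: a transverse vector field.} Consider
\[
E:=\{w\in R:\text{there is an $X$ with components in $\fp$ such that $L_Xa-wa\in\fp^2$ for all $a\in\fp$}\}.
\]
This is an ideal, and it contains $\fp$ (take $X=0$). To see that it is invariant, let $w\in E$ with associated vector field $X$. The bracket $[f,X]=L_fX-L_Xf$ has components in $\fp$. Since $L_f$ preserves $\fp$ and $\fp^2$, we find for $a\in\fp$ that
\[
L_{[f,X]}a=L_fL_Xa-L_XL_fa\equiv L_f(wa)-wL_fa=(L_fw)a\pmod{\fp^2}.
\]
Hence $L_fw\in E$.

Next, $E\neq\fp$. If $\fp=0$, then $1\in E$. Otherwise, take $h_1,\dots,h_c$ and a minor $\Delta\notin\fp$ from the Jacobian criterion, and take $\sigma\notin\fp$ with $\sigma\fp\subseteq(h_1,\dots,h_c)$. Cramer's rule provides formal vector fields $Y_1,\dots,Y_c$ with $L_{Y_j}h_l=\Delta\delta_{jl}$. The vector field $Y:=\sum_jh_jY_j$ has components in $\fp$, so $L_YR\subseteq\fp$, and $L_Yh_l=\Delta h_l$. For $a\in\fp$ write $\sigma a=\sum_lu_lh_l$. Then
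\[
\sigma L_Ya\equiv L_Y(\sigma a)\equiv\sum_lu_l\Delta h_l=\sigma\Delta a\pmod{\fp^2}.
\]
So $\sigma\Delta\in E\setminus\fp$. By maximality of $\fp$, the ideal $E$ is elliptic.

\textit{Step 4: the trap.} Let $w\in E$ be the sum of the squares of a finite set of generators of $E$, lifted accordingly, and let $X$ be an associated vector field. There is an $m\geq1$ with $\|x\|^m\lesssim w^{(i)}$ for almost all $i$. Let $g=(g_1,\dots,g_s)$ generate $\fp$. The series $L_fU$ and the entries of $L_fg$ and $X$ lie in $\fp$, whereas the entries of $L_Xg-wg$ lie in $\fp^2$. By \eqref{equ:transfer} with $j=q(m)$, the lifts satisfy \eqref{equ:T2} and \eqref{equ:T3} for almost all $i$. They also satisfy \eqref{equ:T1} for almost all $i$, because $\fp$ is not elliptic. So the $i$-th pair has an $(m,s)$-trap for some $i\geq\max\{m,s\}$, a contradiction.

\textit{Step 5: computability.} Since $f(0)=0$, $\ell$-observability depends only on the terms of the pair of degree at most $\ell$. Likewise, \eqref{equ:T1}--\eqref{equ:T3} depend only on the terms of $f,U,g,X,w$ of degree at most $q(m)$. For a given $\ell$, the statement of the lemma is therefore a first-order sentence about real numbers, which is decidable \citep{Tarski}. Testing $\ell=1,2,\dots$ terminates by Steps 1--4.
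\end{proof}

What remains is to average along the flow, a familiar way to make a weak Lyapunov function strict, \textit{cf}.\ \citet{MM}, and to truncate, as in \citet{Gasanov}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $\ell$ from Lemma~\ref{lem:alt} and set $d:=\max\{\ell(\ell+1),N+1,p\}$. Let $F$ and $Q$ be the Taylor polynomials of $f$ and $U$, of degrees $d-1$ and $d$. Then $f-F$ and $\nabla U-\nabla Q$ are $o(\|x\|^{d-1})$, while $f$ and $\nabla U$ are $O(\|x\|)$. Hence $F$ is robust of order $N$, and $(F,Q)$ satisfies \eqref{equ:weak}. By Lemmas~\ref{lem:trap} and~\ref{lem:alt}, this pair is $\ell$-observable.

For $x$ near $0$ and $t\in[0,1]$, the norms $\|\phi^t_F(x)\|$ and $\|x\|$ are uniformly comparable. Put $\eta(t):=L_FQ(\phi_F^t(x))$. Then $\eta^{(j)}(0)=L_F^{j+1}Q(x)$, and $\eta^{(\ell)}$ is uniformly bounded. Taylor's formula and the equivalence of norms on polynomials of degree less than $\ell$ give, for $0<\tau\leq1$,
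\[
\int_0^\tau|\eta|\,\mathrm dt\geq c_1\sum_{j=0}^{\ell-1}\tau^{j+1}|\eta^{(j)}(0)|-C\tau^{\ell+1}\geq\tau^\ell\big(c_2\|x\|^\ell-C\tau\big),
\]
with positive constants independent of $x$ and $\tau$. Choosing $\tau:=c_2\|x\|^\ell/(2C)$ shows that $\|x\|^d\lesssim\int_0^1|\eta|\,\mathrm dt$. On the other hand, \eqref{equ:weak} gives $\max\{\eta,0\}=o(\|x\|^d)$, uniformly in $t$. The smooth function $\overline Q:=\int_0^1Q\circ\phi_F^t\,\mathrm dt$ therefore satisfies $\overline Q(0)=0$, $\|x\|^p\lesssim\overline Q$ and
\[
\|x\|^d\lesssim\int_0^1\big(|\eta|-2\max\{\eta,0\}\big)\,\mathrm dt=-L_F\overline Q .
\]
Let $P$ be the Taylor polynomial of $\overline Q$ of degree $d$. As $P-\overline Q$ and $L_fP-L_F\overline Q$ are $o(\|x\|^d)$, it has the required properties.
\end{proof}

For $p=2$ the result can be made global. We adapt the gluing argument of \citet[Thm.~3.1]{Ja} and recall the proof of the global Morse lemma, for which see \citet{BCR}.

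\begin{lemma}[From local to global]
\label{lem:global}
Let $f\in\mathcal{S}^1_0(\R^n)$. Let $P$ be smooth near $0$, with $P(0)=0$, $\|x\|^2\lesssim P$ and $L_fP<0$ on a punctured neighbourhood of $0$. Then there is a $\varphi\in\Diff^\infty$ such that $V=\|\varphi\|^2$ is a Lyapunov function equal to $P$ near $0$.
\end{lemma}
\begin{proof}
Take any Lyapunov function $W$, and $a>0$ so small that $P>0>L_fP$ on $\{0<W\leq3a\}$. Let $\chi$ be smooth and non-increasing, equal to $1$ on $[0,2a]$ and to $0$ on $[3a,\infty)$. Let $\beta$ be smooth and unbounded, with $\beta=0$ on $[0,a]$, $\beta'>0$ on $(a,\infty)$ and $\beta'>|\chi'|\max_{W\leq3a}P$ on $[2a,3a]$. Then $V:=\chi(W)P+\beta(W)$ is a Morse Lyapunov function, because
\[
L_fV=\chi(W)L_fP+\big(\chi'(W)P+\beta'(W)\big)L_fW<0\quad\text{on }\R^n\setminus\{0\}.
\]
By the Morse lemma, $V=\|\psi\|^2$ for a chart $\psi$ near $0$. A partition of unity yields a smooth vector field $Z$ with $L_ZV=-2V$ that reads $y\mapsto-y$ near $0$ in this chart. It is complete since $V$ is coercive. The expression $\varphi(x):=e^t\psi(\phi^t_Z(x))$ is independent of $t$ for large $t$, and defines the required diffeomorphism.
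\end{proof}

\section{Topologies that preserve strict decrease}
Write $\|h\|_{K,k,\infty}:=\sum_{|\alpha|\leq k}\sup_K\|\D^\alpha h\|$. Without hyperbolicity, closeness in these norms need not preserve decrease, however large $k$ is (Section~\ref{sec:exA}). Finitely many derivatives at $0$ have to be matched as well. We call $\varphi_\theta\in\Diff^k$ a \textbf{\textit{$(k,\epsilon)$-approximation}} of $\varphi$ on $K$ when
\[
\|\varphi_\theta-\varphi\|_{K,k,\infty}<\epsilon\qquad\text{and}\qquad\D^j\varphi_\theta(0)=\D^j\varphi(0)\ \text{ for }1\leq j<k .
\]
For $k=1$ the second condition is empty, and part \textit{(i)} below is the estimate of \citet{Jb}. Part \textit{(ii)} shows that such an estimate forces robustness of finite order, provided that $f$ vanishes to finite order.

\begin{proposition}[Persistence of certificates]
\label{prop:open}
Let $f$ be $C^1$ with $f(0)=0$, let $K$ be a compact neighbourhood of $0$, and let $V=\|\varphi\|^2$ with $\varphi\in\Diff^k$, $k\geq1$, and $\varphi(0)=0$.
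\begin{enumerate}[(i)]
\item If $L_fV\leq-c\|x\|^{k+1}$ on $K$ for some $c>0$, then there is an $\epsilon>0$ such that every $(k,\epsilon)$-approximation of $\varphi$ satisfies $L_fV_\theta\leq-\frac c2\|x\|^{k+1}$ on $K$.
\item Conversely, suppose that for some $\epsilon>0$ every $(k,\epsilon)$-approximation of $\varphi$ certifies $f$ on $K$, and that $\|x\|^m\lesssim\|f\|$ for an integer $m\geq1$. Then $f$ is robust of order $k+m-1$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textit{(i)} Let $\epsilon\leq1$ and $u:=\varphi_\theta-\varphi_\theta(0)-\varphi$. On a ball around $0$ contained in $K$, Taylor's formula gives $\|u\|\leq C\epsilon\|x\|^k$ and $\|\D u\|\leq C\epsilon\|x\|^{k-1}$. With a larger $C$ these bounds hold on all of $K$. Since $f$ and $\varphi$ are $O(\|x\|)$ on $K$, the claim follows from
\[
\tfrac12L_f(V_\theta-V)=\langle u,\D\varphi f\rangle+\langle\varphi+u,\D u f\rangle=O(\epsilon\|x\|^{k+1}).
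\]

\textit{(ii)} Fix a smooth $\chi$ supported in $B_{1/2}$ with $\chi(0)=1$. For small $x\neq0$ and $r:=\|x\|$, define
\[
\widetilde\varphi(y):=\varphi(y)+\delta r^{k-1}\chi\Big(\frac{y-x}{r}\Big)\Big\langle y-x,\frac{f(x)}{\|f(x)\|}\Big\rangle\frac{\varphi(x)}{\|\varphi(x)\|}.
\]
The added term vanishes near $0$, is supported in $K$ and has $C^k$-norm $O(\delta)$, uniformly in $x$. So there is a $\delta>0$, independent of $x$, for which $\widetilde\varphi$ is a diffeomorphism and a $(k,\epsilon)$-approximation. Its decrease condition at $y=x$ reads $L_fV(x)+2\delta r^{k-1}\|f(x)\|\|\varphi(x)\|<0$. Hence $\|x\|^{k+m}\lesssim-L_fV$, and Lemma~\ref{lem:robust} applies.
\end{proof}

\section{Interpolation properties of invertible neural networks}
Let $\Lip^k$ be the set of globally Lipschitz $C^k$ vector fields on $\R^n$. For $\G\subseteq\Lip^k$, the class $\INN\subseteq\Diff^k$ consists of the maps
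\[
W_1\circ\phi^1_{g_1}\circ\cdots\circ W_j\circ\phi^1_{g_j},\qquad j\geq1,\quad g_1,\dots,g_j\in\G,
\]
with $W_1,\dots,W_j$ invertible affine maps. We call $\G$ \textbf{\textit{$k$-universal}} if it is dense in $\Lip^k$ for the topology of $C^k$ convergence on compact sets. The $\tanh$ networks with one hidden layer form a vector space that is $k$-universal for every $k$ \citep{HSW}.

\begin{theorem}[{\citealp[Thm.~44]{Ishikawa}}]
\label{thm:Ishikawa}
Let $n\geq2$ and $k\geq1$. If $\G$ is $k$-universal, then $\INN$ is dense in $\Diff^k$ for $C^k$ convergence on compact sets.
\end{theorem}

We need exact derivatives at $0$ in addition. A $k$-universal set may be countable, so the required freedom must come from the affine layers. Their biases turn out to be enough, by a fixed point argument of a kind common in controllability theory.

\begin{proposition}[Approximation with interpolation]
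\label{prop:jets}
Let $n\geq2$, $k\geq1$ and let $\G$ be $k$-universal. For every $\varphi\in\Diff^\infty$, compact set $K$ and $\epsilon>0$, there is a $\varphi_\theta\in\INN$ with $\|\varphi_\theta-\varphi\|_{K,k,\infty}<\epsilon$ and $\D^j\varphi_\theta(0)=\D^j\varphi(0)$ for $0\leq j\leq k$.
\end{proposition}
\begin{proof}
Let $\mathcal J$ be the space of polynomial maps $\R^n\to\R^n$ of degree at most $k$, and let $\mathrm j^kh\in\mathcal J$ be the Taylor polynomial of $h$ at $0$. Choose a basis $Z_1,\dots,Z_\nu$ of $\mathcal J$ with all $Z_a(0)\neq0$. The flow-box theorem gives charts $\psi_a$ with $\D\psi_aZ_a=e_1$ near $0$. After cutting off their nonlinear parts outside small balls, we may assume that $\psi_a\in\Diff^\infty$. With $S_s(x):=x+se_1$, define
\[
\Psi_t:=\varphi\circ(\psi_1^{-1}\circ S_{t_1}\circ\psi_1)\circ\cdots\circ(\psi_\nu^{-1}\circ S_{t_\nu}\circ\psi_\nu),\qquad t\in\R^\nu .
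\]
Then $\Psi_0=\varphi$ and $\partial_{t_a}\Psi_t|_{t=0}=\D\varphi\,Z_a$ near $0$. Multiplication by $\D\varphi$ induces an automorphism of $\mathcal J$. So $H(t):=\mathrm j^k\Psi_t-\mathrm j^k\varphi$ has an invertible derivative $\Lambda$ at $t=0$. Fix $\delta>0$ such that
\[
\|t-\Lambda^{-1}H(t)\|\leq\delta/2\quad\text{and}\quad\|\Psi_t-\varphi\|_{K,k,\infty}\leq\epsilon/2\qquad\text{for }\|t\|\leq\delta .
\]

Now replace each of $\varphi$, $\psi_a$ and $\psi_a^{-1}$ by an approximation from Theorem~\ref{thm:Ishikawa}, and keep the translations. This yields maps $\widehat\Psi_t\in\INN$, for which $\widehat H(t):=\mathrm j^k\widehat\Psi_t-\mathrm j^k\varphi$ is continuous. Composition is continuous for $C^k$ convergence on compact sets. Hence, for sufficiently good approximations,
\[
\|t-\Lambda^{-1}\widehat H(t)\|\leq\delta\quad\text{and}\quad\|\widehat\Psi_t-\varphi\|_{K,k,\infty}<\epsilon\qquad\text{for }\|t\|\leq\delta .
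\]
By Brouwer's theorem, $t\mapsto t-\Lambda^{-1}\widehat H(t)$ has a fixed point $t^*$ in this ball. Take $\varphi_\theta:=\widehat\Psi_{t^*}$.
\end{proof}

\section{Approximation of stability certificates}
We can now state the main result. By Lemma~\ref{lem:robust}, items \textit{(i)}--\textit{(iii)} for $N=1$ recover the theorem of \citet{Jb}, with the same regularity.

\begin{theorem}[Universal approximation of Morse Lyapunov functions under robustness of finite order]
\label{thm:main}
For $n\geq2$ and $N\geq1$ there is an integer $k=k(n,N)$, computable from $(n,N)$ and with $k(n,1)=1$, such that the following holds. Let $f\in\mathcal{S}^k_0(\R^n)$ be robust of order $N$. Then $f$ has a Morse Lyapunov function if and only if some polynomial $U$ of degree at most $k+1$ satisfies
\begin{equation}
\label{equ:test}
U(0)=0,\qquad\nabla U(0)=0,\qquad\nabla^2U(0)\succ0,\qquad\limsup_{x\to0}\frac{L_fU(x)}{\|x\|^{k+1}}\leq0 .
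\end{equation}
This is always the case for $N=1$. Whenever it is the case,
\begin{enumerate}[(i)]
\item there is a Lyapunov function $V=\|\varphi\|^2$, with $\varphi\in\Diff^\infty$, that agrees near $0$ with a polynomial of degree at most $k+1$ and satisfies $\|x\|^{k+1}\lesssim-L_fV$;
\item for each compact neighbourhood $K$ of $0$ there are $\epsilon_K,c_K>0$ such that every $(k,\epsilon_K)$-approximation $\varphi_\theta$ of $\varphi$ on $K$ certifies $f$ on $K$, with $L_fV_\theta\leq-c_K\|x\|^{k+1}$ there;
\item for every $k$-universal $\G$, the class $\INN$ contains such an approximation; and
\item if $\G$ is a $k$-universal vector space, then on each such $K$ the system is certified by a network with two flows, $A\circ\phi^1_{\widehat g_1}\circ\phi^1_{\widehat g_2}$, where $A$ is linear and $\widehat g_1,\widehat g_2\in\G$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $N\geq2$ set $k:=d(n,N,2)-1$. The Taylor polynomial of degree $k+1$ of a Morse Lyapunov function satisfies \eqref{equ:test}, as truncation changes the Lie derivative by $O(\|x\|^{k+2})$. Conversely, given \eqref{equ:test}, Theorem~\ref{thm:poly} provides a polynomial $P$ of degree at most $k+1$ with
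\[
P(0)=0,\qquad\|x\|^2\lesssim P,\qquad\|x\|^{k+1}\lesssim-L_fP .
\]
For $N=1$, the matrix $\D f(0)$ is Hurwitz and the Lyapunov equation provides such a $P$ with $k=1$, which also satisfies \eqref{equ:test}. Lemma~\ref{lem:global} now gives \textit{(i)}, and with it the equivalence.

\textit{(ii)} By \textit{(i)} and compactness, $L_fV\leq-c\|x\|^{k+1}$ on $K$ for some $c>0$. Apply Proposition~\ref{prop:open}\,\textit{(i)}.

\textit{(iii)} This follows from Proposition~\ref{prop:jets}.

\textit{(iv)} One flow will reproduce $P$ near $0$, and the other will bring $K$ there. Write $P=\|Ax\|^2+O(\|x\|^3)$ with $A$ invertible. If $g=O(\|x\|^2)$ is a polynomial vector field and $h$ is a homogeneous one of degree $j\geq2$, then
\[
\|A\phi^1_{g+h}(x)\|^2=\|A\phi^1_g(x)\|^2+2\langle Ax,Ah(x)\rangle+O(\|x\|^{j+2}).
\]
Every homogeneous polynomial of degree $j+1$ has the form $2\langle Ax,Ah(x)\rangle$. By induction on $j$ and a cut-off, we find a smooth, compactly supported $g_1$, with $g_1(0)=0$, such that $V_1:=\|A\phi^1_{g_1}\|^2=P+O(\|x\|^{k+2})$. Thus $L_fV_1\leq-c\|x\|^{k+1}$ on some $B_\rho$, with $c>0$.

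Since $0$ is GAS, there is a $T>0$ with $\phi_f^T(K)\subseteq B_\rho$. Let $g_2\in\Lip^k$ equal $Tf$ on a neighbourhood of $\bigcup_{0\leq t\leq T}\phi_f^t(K)$. Then $\varphi_*:=A\circ\phi^1_{g_1}\circ\phi^1_{g_2}\in\Diff^k$ fixes $0$, and for some $c'>0$,
\[
L_f\|\varphi_*\|^2=(L_fV_1)\circ\phi_f^T\leq-c'\|x\|^{k+1}\quad\text{on }K .
\]

The subspace $\mathrm j^k\G$ is dense in the finite-dimensional space $\mathcal J$, so it equals $\mathcal J$. Correcting approximations through a linear right inverse of $\mathrm j^k:\G\to\mathcal J$, as in \citet{Deutsch}, we can approximate $g_1$ and $g_2$ by $\widehat g_1,\widehat g_2\in\G$ with $\mathrm j^k\widehat g_a=\mathrm j^kg_a$. The time-$1$ maps then have the same derivatives up to order $k$ at the equilibrium $0$, and they converge in $C^k$ on compact sets. Hence $A\circ\phi^1_{\widehat g_1}\circ\phi^1_{\widehat g_2}$ can be made a $(k,\epsilon)$-approximation of $\varphi_*$ for any $\epsilon>0$. Proposition~\ref{prop:open}\,\textit{(i)} completes the proof.
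\end{proof}

\begin{remark}[A finite test]
Condition \eqref{equ:test} involves only the Taylor polynomial of $f$ of degree $k$. By quantifier elimination, the existence of $U$ is a semialgebraic condition on its coefficients. So there is an algorithm that, given $N$ and a polynomial vector field with rational coefficients that is known to be GAS and robust of order $N$, decides whether a Morse Lyapunov function exists. In contrast, stability itself is undecidable \citep{Korda,SLL}. Our proof gives no closed formula for $k$, and we make no claim of efficiency.
\end{remark}

For analytic systems, the hypotheses of Theorem~\ref{thm:main} describe exactly what $\tanh$ neural ODEs can certify.

\begin{corollary}[Analytic systems]
\label{cor:analytic}
Let $n\geq2$, let $f\in\mathcal{S}^\infty_0(\R^n)$ be real-analytic near $0$, and let $\G$ be the set of feedforward $\tanh$ networks. The following are equivalent.
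\begin{enumerate}[(a)]
\item On every compact neighbourhood of $0$, $f$ is certified by an element of $\INN$ with two flows, each generated by a network with one hidden layer.
\item On some compact neighbourhood of $0$, $f$ is certified by some element of $\INN$.
\item Near $0$ there is an analytic $U$ with $U(0)=0$, $\|x\|^2\lesssim U$ and $L_fU\leq0$.
\item $f$ has a Morse Lyapunov function and is robust of some finite order.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}\,\textit{(iv)} gives \textit{(d)}$\Rightarrow$\textit{(a)}, and \textit{(a)}$\Rightarrow$\textit{(b)} is trivial. Elements of $\INN$ are analytic diffeomorphisms, so $U:=V_\theta$ shows \textit{(b)}$\Rightarrow$\textit{(c)}.

Assume \textit{(c)} and set $\overline U:=\int_0^1U\circ\phi_f^t\,\mathrm dt$. Then $\|x\|^2\lesssim\overline U$, and $-L_f\overline U=U-U\circ\phi_f^1\geq0$ is analytic near $0$. Suppose that it vanishes at a small $x\neq0$. By stability, $t\mapsto U(\phi_f^t(x))$ is defined and analytic on $[0,\infty)$. It is constant on $[0,1]$, hence for all $t\geq0$, which contradicts $\phi_f^t(x)\to0$. So $0$ is an isolated zero. The \L{}ojasiewicz inequality \citep[\S6]{BM} bounds a non-negative analytic function below by a power of the distance to its zero set, so $\|x\|^{N+1}\lesssim-L_f\overline U$ for some $N\geq1$. Lemmas~\ref{lem:robust} and~\ref{lem:global} yield \textit{(d)}.
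\end{proof}

\section{Examples}

\subsection{Example A: degenerate damping}
\label{sec:exA}
Consider $\ddot z+\Gamma(z,\dot z)\dot z+\nabla\Pi(z)=0$ with any number of degrees of freedom. Let $\Gamma\succeq0$ and $\Pi$ be analytic, and let $\Pi$ have a non-degenerate minimum $\Pi(0)=0$. The energy satisfies Corollary~\ref{cor:analytic}\,\textit{(c)}. So whenever the origin is GAS, two $\tanh$ flows certify it on any compact neighbourhood, however degenerate the damping is. An instance is $\ddot z+z^2\dot z+z=0$. Its linearization is a rotation, so it satisfies neither the hypothesis of the main theorem of \citet{Jb} nor that of \citet{Liu}.

This instance also explains the interpolation condition. The quadratic part of any Morse Lyapunov function $\|\varphi\|^2$ must be non-increasing along the rotation, and hence rotation invariant. Consequently, $\mathrm{diag}(1+\epsilon,1)\circ\varphi$ fails to certify the system for every $\epsilon>0$, although it tends to $\varphi$ in each $\|\cdot\|_{K,k,\infty}$.

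\subsection{Example B: an obstruction of high order}
The smoothness required of $U$ in Theorem~\ref{thm:poly} must grow with $N$. For even $j\geq2$, $\varepsilon>0$ and $a(\vartheta):=2+\cos2\vartheta$, the equations
\[
\dot\vartheta=r^2a(\vartheta),\qquad\dot r=r^{j+3}\big(\sin2\vartheta-\varepsilon a(\vartheta)\big)
\]
define a planar polynomial vector field $f$. The $C^{j+1}$ function $V:=r^2+r^{j+2}\log a$ has a non-degenerate minimum at $0$, and $L_fV=-2\varepsilon ar^{j+4}+O(r^{2j+4})$. So the origin is locally asymptotically stable and $f$ is robust of order $j+3$.

Now suppose that $U\in C^{j+2}$ has a non-degenerate minimum $U(0)=0$ and that $L_fU\leq0$ near $0$. Write its Taylor polynomial as $\sum_{m=2}^{j+2}r^mu_m(\vartheta)$. Then
\[
L_fU=\sum_{m=2}^{j+2}r^{m+2}au_m'+2r^{j+4}u_2(\sin2\vartheta-\varepsilon a)+o(r^{j+4}).
\]
Inductively, $u_m'\leq0$ for $m<j+2$, so these $u_m$ are constant. Normalizing $u_2=1$, the next order gives $u_{j+2}'-(\log a)'\leq2\varepsilon$. The left side has mean zero, so its $L_1$-norm is at most $8\pi\varepsilon$. But $(\log a)'$ is not a trigonometric polynomial, so it has positive $L_1$-distance from those of degree at most $j+2$. Hence, for small $\varepsilon$, no such $U$ exists. Since $\D f(0)=0$, the Jordan block obstruction of \citet{Ja,Jb} does not detect this.

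\section{Conclusion}
For sufficiently smooth GAS systems that are robust of finite order, the existence of a Morse Lyapunov function is a finite algebraic question, and a positive answer yields INN certificates on compact sets with no ball removed. Our results concern existence and say nothing about the convergence of training. We leave open an explicit bound on $k(n,N)$, and whether an analytic system with a smooth Morse Lyapunov function is automatically robust of finite order.

\end{document}
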